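# On the Number of Free Support Vectors of Gaussian SVMs with Overlapping Classes: A Four-Thirds Lower Bound, Sharp on the Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin [12] justified shrinking and caching by showing that a decomposition method eventually modifies only variables whose points lie on the margin. We count these variables for $l$ independent points in $R^d$ and the Gaussian kernel of width $\sigma$. Suppose the classes overlap on a cube where one has a strict majority, $C$ is at most polynomial in $l$, $Cl\sigma^d$ is large, and $\sigma^{-d}$ lies between $\mathrm{polylog}(l)$ and $l/\mathrm{polylog}(l)$. We prove that, with high probability, the optimal solution has at least a constant times $\min\{\sigma^{-4d/3},l/\log l\}$ free support vectors. In contrast, for bounded data the kernel matrix has numerical rank $O(\sigma^{-d}\log^d l)$. On an interval with finitely many class boundaries and uniformly overlapping classes, we prove that the number is $\Theta(\sigma^{-4/3})$ when $\log^5 l\le1/\sigma\le c\sqrt{l/\log l}$. In higher dimensions, for bounded densities on a cube and nonconstant classifiers, we obtain an upper bound with exponent $2d$.

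**Keywords**

Support vector machines (SVM), decomposition methods, shrinking, free support vectors, total positivity

## I. Introduction

Let $(x_i,y_i)\in R^d\times\{1,-1\}$, $i=1,\dots,l$, be training data, and let
$$K(x,x')=\langle\phi(x),\phi(x')\rangle=\exp(-\|x-x'\|^2/(2\sigma^2)).$$
An SVM is trained by solving
$$\min_\alpha\ \tfrac12\alpha^TQ\alpha-e^T\alpha\quad\text{subject to}\quad 0\le\alpha_i\le C,\quad y^T\alpha=0,\tag{1}$$
where $Q_{ij}=y_iy_jK(x_i,x_j)$ and $e=(1,\dots,1)^T$. For distinct $x_i$ the solution $\alpha$ is unique. We regard $w=\sum_i\alpha_iy_i\phi(x_i)$ as the function $w(x)=\langle w,\phi(x)\rangle$. The Karush-Kuhn-Tucker (KKT) condition provides a number $b$ such that $F=w+b$ satisfies
$$\alpha_i=0\ \text{ if } y_iF(x_i)>1,\qquad \alpha_i=C\ \text{ if } y_iF(x_i)<1.\tag{2}$$
The free support vectors and the margin points are indexed by
$$S=\{i\mid0<\alpha_i<C\}\ \subset\ \bar S=\{i\mid y_iF(x_i)=1\}.$$

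Decomposition methods for (1) rely on shrinking, which sets aside variables that have settled at a bound, and on caching the remaining kernel columns [4], [9]. From his analysis of the stopping criterion, Lin [12, Theorem II.3] deduced that all variables outside $\bar S$ do settle. Those in $S$ cannot be set aside. Thus the final reduced problem has between $|S|$ and $|\bar S|$ variables, and its size is a main factor in the cost of training [3]. However, [12] does not estimate this size.

Steinwart [15] showed that, for a fixed width and suitable regularization, the fraction of all support vectors tends to twice the Bayes risk. That count includes the bounded ones. In very high dimensions every point can be a support vector [8]. For fixed $d$ and decreasing $\sigma$, a natural guess is that $|S|$ is about the numerical rank of $Q$. For data in a cube, Taylor expansion of $\phi$ on cells of side $\sigma$ shows that this rank is $O(\sigma^{-d}\log^dl)$ at any inverse polynomial precision. We show that the guess is wrong by a polynomial factor.

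Throughout, the data are independent and identically distributed, and $p_1,p_{-1}$ are the joint densities of $x$ and the two labels. A cube $\Omega$ is called *noisy with majority label $s$* if, for some $\kappa>0$,
$$p_{-s}\ge\kappa,\qquad p_s-p_{-s}\ge\kappa,\qquad p_s\le1/\kappa\qquad\text{on }\Omega.\tag{3}$$
Continuous densities have such a cube whenever they are positive and unequal at some point.

In Section II we prove that one noisy cube forces
$$|S|\ge c\min\{\sigma^{-4d/3},\,l/\log l\}$$
with high probability, under the parameter conditions (4) and (9). These include $C=1$ and $\sigma=l^{-a}$ for every $0<a<1/d$. Section III gives an upper bound with exponent $2d$ for bounded densities on a cube and nonconstant classifiers. In Section IV we prove that $\sigma^{-4/3}$ is the exact order when $[0,1]$ consists of at least two noisy intervals with alternating majority labels, (4) holds, and $\log^5l\le1/\sigma\le c\sqrt{l/\log l}$.

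The exponent $4/3$ has appeared in a different problem. Abbott and Machta [1] derived it by a nonrigorous argument for the number of atoms of a capacity-achieving input to a Gaussian channel. A quadratic upper bound for that problem was proved by counting zeros in [5], and we use similar zero counts. We know of no earlier bound with exponent $4/3$ for SVMs.

## II. Main Results on the Number of Free Support Vectors

Fix $A>0$ and a noisy cube $\Omega$ with majority label $s$. The letters $c,c'$ denote positive constants that may change between occurrences. All constants depend only on $d$, $A$, $\kappa$ and the cubes involved. We take $l$ large and assume
$$C\le l^A,\qquad Cl\sigma^d\ge c_0,\tag{4}$$
where $c_0$ is a sufficiently large constant.

In the proofs of this section and Section IV, we divide all $x_i$ by $\sigma$. The kernel becomes $G(x-x')$ with $G(x)=e^{-\|x\|^2/2}$. The cube, still called $\Omega$, has side of order $L=1/\sigma$ and contains on the order of $n=l\sigma^d$ points per unit volume. Define
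$$\mu=\sum_i\alpha_iy_i\delta_{x_i},\qquad \nu=\mu+(2\pi)^{-d/2}(b-s)\,dx,\qquad u=F-s=G*\nu.$$

Divide $\Omega$ into equal cubic *cells* of side $h$, where $nh^d$ is of order $\log l$ with a large constant. Our theorems have $h\le1$ and $\sigma\le1$, which we assume from now on. Hence $L$, $n$, $C$ and $1/C$ are at most $l^{O(1)}$.

Call the sample *regular* if the class counts in every cell satisfy
$$N_{-s}\ge\tfrac\kappa2nh^d,\qquad N_s-N_{-s}\ge\tfrac\kappa2nh^d,\qquad N_s\le\tfrac2\kappa nh^d.\tag{5}$$
By (3) and Chernoff's inequality, with probability at least $1-l^{-2}$ the sample is regular and stays regular when any one point is moved.

We first record two consequences of the KKT condition. Here $\operatorname{osc}_Bg=\sup_Bg-\inf_Bg$.

**Lemma II.1** *For a regular sample,*
$$|b|+2\le\kappa Cn/8.\tag{6}$$
*If $g$ is bounded and measurable, and $\operatorname{sgn}g(x_i)\in\{0,\operatorname{sgn}u(x_i)\}$ for all $x_i\in\Omega$, then*
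$$\int_\Omega g\,d\mu\le-\frac\kappa2Cn\int_\Omega|g|+\frac4\kappa Cn\sum_{\text{cells }B}h^d\operatorname{osc}_Bg.\tag{7}$$

**Proof:** Comparison with the primal point $(0,0)$ shows that $\|w\|^2\le2Cl$ and that the hinge losses sum to at most $l$. The kernel matrix of the points in $\Omega$ has row sums at most $cn$, so $\sum_{x_i\in\Omega}w(x_i)^2\le cnCl$. If $y_ib\le0$, then $|b|$ is at most $|w(x_i)|$ plus the $i$th hinge loss. There are at least $cl$ such points in $\Omega$. Averaging over them gives $|b|\le c(1+\sqrt{Cn})$, and (6) follows from (4).

For (7), assume $s=1$ by symmetry, and write $g=g^+-g^-$. By (2), a positive point contributes $-Cg^-(x_i)$, and a negative point contributes at most $-Cg^+(x_i)+Cg^-(x_i)$. Therefore, for any $x$ in a cell $B$, the cell contributes at most
$$-C\big((N_1-N_{-1})g^-(x)+N_{-1}g^+(x)\big)+C(N_1+N_{-1})\operatorname{osc}_Bg.$$
Apply (5), average over $x\in B$, and sum over the cells. ■

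In particular, every cell has $|\nu|$-mass at most $cCnh^d$.

The next lemma is the source of the exponent. It is a weighted energy estimate in the spirit of Agmon [2]. The weight destroys positive definiteness, which we restore by a small dilation.

**Lemma II.2** *There are constants $c_1,c$ with the following property. Suppose the sample is regular, $c_1\sqrt{\log l}\le\omega\le1/h$, and $\Omega$ contains the ball of radius $\omega^3$ about $x_0$. Then $u$ and its derivatives of order at most two are bounded in absolute value by $e^{-c\omega^2}$ at $x_0$.*

**Proof:** Take $x_0=0$. Call a quantity *negligible* if its absolute value is at most $l^{O(1)}e^{-c\omega^2}$, with constants independent of $c_1$. It suffices to show that the quantities in the statement are negligible, and then to choose $c_1$ large. Put
$$\theta=1-\omega^{-4},\qquad\delta=1-\theta^2,\qquad W(x)=e^{-\delta\|x\|^2/2},\qquad g=Wu.$$
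Expanding $e^{\theta x^Tz}$ in its power series gives
$$0\le\iint e^{\theta x^Tz-\|x\|^2/2-\|z\|^2/2}\,d\nu(x)\,d\nu(z)=\int W(x)u(\theta x)\,d\nu(x).\tag{8}$$
The convergence is absolute because $\theta<1$.

We next bound the oscillation of $g$. Completing the square gives $g=\Gamma*\nu'$, where $\Gamma(x)=e^{-(1+\delta)\|x\|^2/2}$ and $\nu'$ has total variation $l^{O(1)}$. Fix a Schwartz function $\psi$ whose Fourier transform is one on the unit ball. Let $\lambda=\varepsilon\omega$ for a small constant $\varepsilon$, and let $\psi_\lambda(x)=\lambda^d\psi(\lambda x)$. Then
$$g=g*\psi_\lambda+r*\nu',\qquad r=\Gamma-\Gamma*\psi_\lambda.$$
The transform of $r$ vanishes on the ball of radius $\lambda$, and it and its derivatives have Gaussian tails. Thus $r$ and its derivatives of order at most two are bounded by $c'e^{-c\lambda^2}(1+\|x\|)^{-d-1}$.

Define
$$O(x)=\sup_{\|t\|\le(1+\sqrt d)/\omega}|g(x+t)-g(x)|.$$
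The same expression for $\psi_\lambda$ has integral at most $c\varepsilon$. Hence $\int O\le c\varepsilon\|g\|_1$ up to a negligible term, with $c$ independent of $\varepsilon$.

Since $|u|\le l^{O(1)}$ and $\delta\omega^6\ge\omega^2$, the region $\|x\|>\omega^3$ contributes negligibly to (8), to $\int|g|\,d|\nu|$, and to $\|g\|_1$. For $\|x\|\le\omega^3$ we have $\|\theta x-x\|\le1/\omega$ and $1-2\omega^{-2}\le W(x)/W(\theta x)\le1$. Therefore
$$|W(x)u(\theta x)-g(x)|\le|g(\theta x)-g(x)|+2\omega^{-2}|g(x)|.$$
Summing cell by cell, the right side of (8) differs from $\int g\,d\nu$ by at most $cCn(\varepsilon+\omega^{-2})\|g\|_1$ plus a negligible term. As $g$ has the sign of $u$, Lemma II.1 now gives
$$0\le-Cn\Big(\frac\kappa2-\frac\kappa8-c\varepsilon-c\omega^{-2}\Big)\|g\|_1+\text{a negligible term}.$$

For small $\varepsilon$, it follows that $\|g\|_1$ is negligible. Differentiating $g=g*\psi_\lambda+r*\nu'$ shows that $g$ and its first two derivatives are uniformly negligible. The same then holds for $u=g/W$ at the origin. ■

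We now show that such a flat decision function needs many free variables. When a bounded support vector moves, only the free variables can compensate. The proof integrates by parts in the data, as is done with the responses in degrees-of-freedom formulas for regression [6].

**Theorem II.3** *Suppose there is a noisy cube, (4) holds, and*
$$\omega_*\equiv\min\{\sigma^{-1/3},\,(l\sigma^d/\log l)^{1/d}\}\ge c_0\sqrt{\log l}.\tag{9}$$
*Then, for large $l$, with probability at least $1-1/l$,*
$$|S|\ge c\min\{\sigma^{-4d/3},\,l/\log l\},$$
*and at least $cl$ training points satisfy $|y_iF(x_i)-1|\le e^{-c\omega_*^2}$.*

**Proof:** Let $\Omega'$ be concentric with $\Omega$ and have half its side. If $\omega$ is a small constant multiple of $\omega_*$, Lemma II.2 applies throughout $\Omega'$ for every regular sample. The majority points in $\Omega'$ then give the second assertion.

For a minority point $x_j\in\Omega'$, let $D_j$ be the distance in feature space from the partial derivative $\partial_1\phi(x_j)$ to $\operatorname{span}\{\phi(x_i)\mid i\in S\}$. Fix the other data, and suppose the sample is regular for every position of $x_j$. Let the first coordinate $t$ of $x_j$ run across $\Omega'$, with its other coordinates fixed. By Lemma II.2 and (2), $\alpha_j(t)=C$ throughout. Write
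$$w_t=v_t+a_t,\qquad v_t=\sum_{i\ne j}\alpha_i(t)y_i\phi(x_i),\qquad a_t=Cy_j\phi(x_j(t)).$$
For $i\ne j$, (2) implies
$$(\alpha_i(t)-\alpha_i(t'))\,y_i\,(F_t(x_i)-F_{t'}(x_i))\le0.$$
On summing, the offsets cancel by the equality constraint. Thus $\langle v_t-v_{t'},w_t-w_{t'}\rangle\le0$, that is,
$$\|w_t-w_{t'}\|^2\le\langle a_t-a_{t'},w_t-w_{t'}\rangle.\tag{10}$$

Hence $w_t$ and $v_t$ are Lipschitz in $t$. So are the $\alpha_i(t)$, because the $\phi(x_i)$, $i\ne j$, are linearly independent. At a point of differentiability, a variable at a bound has derivative zero. With (10), this gives
$$C^2D_j^2\le\|\dot w_t\|^2\le\langle\dot a_t,\dot w_t\rangle$$
almost everywhere. Integration by parts yields
$$C^2\int D_j^2\,dt\le\big[\langle\dot a_t,w_t\rangle\big]-\int\langle\ddot a_t,w_t\rangle\,dt.$$
The two inner products on the right equal $Cy_j\partial_1u_t(x_j(t))$ and $Cy_j\partial_1^2u_t(x_j(t))$. By Lemma II.2, $\int D_j^2\,dt\le l^{O(1)}e^{-c\omega^2}$.

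The density of $x_j$ is bounded on $\Omega'$, so we can integrate over the remaining data, apply Markov's inequality, and take a union bound over $j$. With probability at least $1-1/l$, the sample is regular and
$$D_j\le e^{-c_2\omega^2}\quad\text{for every minority point }x_j\in\Omega',\tag{11}$$
where $c_2>0$ is a constant.

Every cell contains a minority point. Thus, for a small constant $\varepsilon$, we can choose $N\ge c(\varepsilon L\omega)^d$ minority points $z_1,\dots,z_N\in\Omega'$ at mutual distances at least $1/(\varepsilon\omega)$. For a unit vector $\beta\in R^N$,
$$\Big\|\sum_j\beta_j\partial_1\phi(z_j)\Big\|^2=(2\pi)^{-d/2}\int\xi_1^2e^{-\|\xi\|^2/2}\Big|\sum_j\beta_je^{\mathrm i\xi^Tz_j}\Big|^2d\xi.\tag{12}$$

We bound (12) from below by the method of [13]. Dilate and translate a fixed smooth probability density so that it is supported on the ball of radius $R=c_d\varepsilon\omega$ about $(2R,0,\dots,0)$. If $c_d$ is large enough, depending only on $d$, the Gram matrix of the exponentials under this density has off-diagonal absolute row sums at most $1/2$. The squared sum in (12) therefore has mean at least $1/2$ under this density. Hence (12) is at least $ce^{-9R^2/2}$.

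If $|S|<N$, some unit vector $\beta$ makes $\sum_j\beta_j\partial_1\phi(z_j)$ orthogonal to all $\phi(x_i)$, $i\in S$. By (11), (12) is then at most $le^{-2c_2\omega^2}$. This is impossible when $\varepsilon$ is small and $c_0$ is large. Therefore $|S|\ge N\ge c(L\omega_*)^d$, which is the stated bound. ■

## III. An Upper Bound in Any Dimension

Analyticity alone shows that the final reduced problem is small when the width is not too small.

**Theorem III.1** *Suppose $x$ has a density supported on $[0,1]^d$ and bounded by $1/\kappa$. With probability at least $1-1/l$, the following holds for all $\sigma\le1$ and $C\le l^A$. If $F$ vanishes somewhere in $[0,1]^d$, then*
$$|\bar S|\le c(\sigma^{-2}+\log l)^d(\log l)^{d+1}.$$

**Proof:** We use the original coordinates. Let $F(x_0)=0$, so that $|b|\le Cl$. Put $D=\sigma^{-2}+\log l$, and let $v$ be $F-1$ or $F+1$. On each line through $x_0$, parametrized by arc length, $v$ extends to an entire function. It has modulus one at zero and at most $e^{cD}$ on the disc of radius $2e\sqrt d$.

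We use Cartan's estimate [11, Lecture 11]. If $f$ is analytic and $|f|\le e^B$ on $|\zeta|\le2eR$, with $|f(0)|=1$, then for $0<\eta<1$,
$$\log|f|\ge-cB(1+\log(1/\eta))$$
on $|\zeta|\le R$ outside discs of total radius at most $\eta R$. Take $\eta=1/l$ and integrate in polar coordinates. For some $t=e^{-cD\log l}$, the set $\{|v|\le2t\}$ has probability at most $c'/l$.

By Cauchy's estimates, a Taylor polynomial $P$ of degree $O(D\log l)$ approximates $v$ within $t$ on the cube. The part of the cube where $|P|\le t$ contains all zeros of $v$ there and has probability at most $c'/l$. Sets of this form have VC dimension $V=O((D\log l)^d)$.

By the relative deviation inequality of Vapnik and Chervonenkis (see [16]), with probability at least $1-1/l$ every set $T$ in such a class contains at most $2l\Pr(T)+cV\log l$ sample points. Applying this to both choices of $v$ proves the theorem. ■

## IV. Sharpness of the Exponent for Data on the Line

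We now take $d=1$ and make the following assumption.

**Assumption IV.1** *The distribution is supported on $[0,1]$, which is divided into $k\ge2$ noisy intervals with alternating majority labels. Condition (4) holds and, for a sufficiently small constant $c_3$,*
$$\log^5l\le1/\sigma\le c_3\sqrt{l/\log l}.$$

After rescaling, the support is $[0,L]$. We call the $k$ open intervals *class intervals*, write $s(x)$ for the majority label, and put $u=F-s(x)$. We assume that the sample is regular in every class interval, that its points are distinct, and that none is an endpoint. The argument for the upper bound is then deterministic.

In this section $\omega=L^{1/3}$. Thus $\omega^2\ge\log^{10/3}l$, and $h\omega^3\le cc_3^2$ is as small as we wish. By Lemma II.2, there is $R_0$ of order $\log^{3/2}l$ such that
$$|u(x)|\le e^{-cR^{2/3}}\quad\text{if $x$ is at distance $R\ge R_0$ from the nearest endpoint.}\tag{13}$$

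We will show that if the zeros of $u$ were too dense somewhere, we could remove several sign changes from the source of $F$ while keeping all the zeros. This would contradict a variation diminishing property. We begin with two facts about the Gaussian kernel, whose proofs use classical ideas of total positivity [10]. For a finite set $Z$, let $V(Z)=\operatorname{span}\{\phi(z)\mid z\in Z\}$.

**Lemma IV.2** *Let $Z=\{z_1<\dots<z_N\}$ and $Y=\{t_1<\dots<t_N\}$. The projection onto $V(Y)$ of any unit vector of $V(Z)$ has norm at least $\exp(-\|z-t\|^2/2)$.*

**Proof:** For increasing nodes, all minors of $[e^{z_it_j}]$ are positive [10]. Let
$$\Lambda(z,t)=\log\det[e^{z_it_j}],\qquad H_{ij}=\partial_{z_i}\partial_{t_j}\Lambda.$$
Form $z'$ and $t'$ by slightly increasing $z_i$ and $t_j$. Apply Sylvester's determinant identity to the matrix containing both versions of this row and of this column. It expresses
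$$e^{\Lambda(z,t)+\Lambda(z',t')}-e^{\Lambda(z,t')+\Lambda(z',t)}$$
as a product of two positive minors. Hence $H_{ij}\ge0$.

Adding $a$ to every $t_j$ adds $a\sum_iz_i$ to $\Lambda$, so the rows of $H$ sum to one. The same holds for its columns. Thus $H$ is doubly stochastic and $\|H\|\le1$. Integrating along the segment from $z$ to $t$ in both arguments gives
$$\Lambda(z,z)+\Lambda(t,t)-2\Lambda(z,t)\le\|z-t\|^2.$$

The singular values of the projection from $V(Z)$ to $V(Y)$ are at most one. Their product is $\exp(\Lambda(z,t)-\Lambda(z,z)/2-\Lambda(t,t)/2)$, so each is at least the claimed bound. ■

Let $\gamma=G/\sqrt{2\pi}$.

**Lemma IV.3** *Let $\psi$ be a step function on $R$ with finitely many pieces. Let $B$ be a finite set such that, on each component of $R\setminus B$, $\psi$ is constant, or at least $2$, or at most $-2$. Suppose $a_1<b_1\le a_2<\dots\le a_N<b_N$, and $\gamma*\psi-s_i$ has strictly opposite signs at $a_i$ and $b_i$, where $s_i=\pm1$. If the sequence $s_i$ changes at most $k-1$ times, then $N\le|B|+k-1$.*

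**Proof:** Sample $\psi$ on a grid of spacing $2/\sqrt r$ avoiding its discontinuities and $B$. Join consecutive values to obtain a polygon, and consider the operation that replaces the sequence by the averages of neighboring terms. The new values occur at the midpoints of the old edges. By the intermediate value theorem, any finite list of values taken in order by the new polygon is taken in order by the old one.

By the central limit theorem, $r$ such operations approximate $\gamma*\psi$ as $r\to\infty$. Hence, for large $r$, the original polygon strictly crosses the levels $s_1,\dots,s_N$ in order.

In each crossing, mark the first point where the level is attained. It lies on a nonconstant edge, and this edge must straddle a point of $B$. Such an edge attains each level at most once. It can therefore carry two marks only if they are consecutive and have different levels, which happens at most $k-1$ times. ■

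To use Lemma IV.2 we need the zeros of $u$ to have small gaps.

**Lemma IV.4** *The zeros of $u$ divide $[0,L]$ into intervals whose squared lengths sum to at most $c\omega^2$.*

**Proof:** Consider a point at distance $R\ge2R_0$ from the nearest endpoint, and translate it to zero. Let $\nu$ be the measure belonging to its class interval. For a small constant $\varepsilon$, put
$$\lambda=\varepsilon R^{1/3},\qquad g(x)=\Big(\frac{\sin\lambda x}{\lambda x}\Big)^2e^{-x^2/4}.$$
The first factor of $g$ is an average of $e^{\mathrm i\xi x}$ over $|\xi|\le2\lambda$, and
$$e^{\mathrm i\xi x-x^2/4}=\pi^{-1/2}e^{\xi^2}\int G(x-t)e^{-t^2/2+2\mathrm i\xi t}\,dt.$$
Using (13) for $|t|\le R/2$ and $|F|\le l^{O(1)}$ elsewhere, we obtain
$$\Big|\int g\,d\nu\Big|\le e^{4\lambda^2}\int e^{-t^2/2}|F(t)-s(0)|\,dt\le e^{-cR^{2/3}}.\tag{14}$$

Suppose $u$ has no zero in $[-a/\lambda,a/\lambda]$, where $a$ is a large constant. There, all minority variables equal $C$, and the majority variables all equal $0$ or all equal $C$. By (5) and (6), the cells in this interval have $\nu$-masses of one sign and of size at least $3\kappa Cnh/8$. Also,
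$$\int g\ge c/\lambda,\qquad\int_{|x|>a/\lambda}g\le2/(a\lambda),\qquad\int|g'|\le c'.$$
Outside the class interval, the contribution to $\int g\,d\nu$ is at most $l^{O(1)}e^{-R^2/4}$. Since $h\lambda\to0$, summing over cells gives $|\int g\,d\nu|\ge cCn/\lambda$. This contradicts (14).

Thus every such point is within $cR^{-1/3}$ of a zero. The gap containing a point therefore has length at most $c'R^{-1/3}$ if $R\ge4R_0$, and at most $c'R_0$ otherwise. The sum of squared lengths is the integral of this length over $[0,L]$. It is at most $c(L^{2/3}+R_0^2)\le c'\omega^2$. ■

We next remove multiple zeros. By (13), $F$ takes values near both $1$ and $-1$. It is analytic, so $u$ has finitely many zeros. Choose a finite combination $v$ of translates of $G$ with $v=0$ and $v'=1$ at all of them. For every small $\eta>0$ outside a finite set, the function $\tilde u=u+\eta v$ has the following properties:

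1. It vanishes at all zeros of $u$.
2. It has the same sign as $u$ at every sample point.
3. All its zeros in the class intervals are simple.

For the last property, note that a new multiple zero would make $\eta$ a critical value of $-u/v$. Write $\tilde w=w+\eta v=G*\tilde\mu$ and $\tilde F=\tilde w+b$. We take $\eta$ so small that $\tilde\mu-\mu$ has total variation at most $e^{-l}$. From now on, $Z$ is the zero set of $\tilde u$ in the class intervals.

**Lemma IV.5** *There are constants $c_4,c$, independent of $c_3$, with the following property. Let $Z_0\subset Z$ have $4k$ elements. If $g\in V(Z)$ has norm one and vanishes on $Z\setminus Z_0$, then*
$$\int_0^L|g|\ge e^{-c_4\omega^2},\qquad\int_0^L|g'|\le c\omega^3\int_0^L|g|.\tag{15}$$

**Proof:** The function $\tilde F$ vanishes somewhere in $(0,L)$ and is $l^{O(1)}$-Lipschitz. Choose $t_1,\dots,t_{4k}\in[0,L]$ with $|\tilde F(t_i)|\le1/2$ and mutual distances at least $l^{-O(1)}$. Define
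$$Y=(Z\setminus Z_0)\cup\{t_1,\dots,t_{4k}\},\qquad q=\tilde F^2-1,\qquad q_i(x)=q(x)\frac{\prod_{j\ne i}(x-t_j)}{\prod_{z\in Z_0}(x-z)}.$$
Since $q$ vanishes on $Z$, each $q_i$ is entire and vanishes on $Y\setminus\{t_i\}$. Moreover, $|q_i(t_i)|\ge l^{-O(1)}$.

We claim that $q_i$ lies in the feature space and $\|q_i\|\le l^{O(1)}$. The squared norm of $f$ in this space is a constant times $\int|\hat f(\xi)|^2e^{\xi^2/2}d\xi$. Apart from an additive constant, $q$ is a combination of translates of $e^{-x^2}$ and $e^{-x^2/2}$, with transform bounded by $l^{O(1)}e^{-\xi^2/4}$. If $|\hat f(\xi)|\le Be^{-\xi^2/4}$ and $z$ is real, the transform of $(f(x)-f(z))/(x-z)$ is bounded by
$$B\int_{|\xi|}^\infty e^{-t^2/4}dt\le\frac{cBe^{-\xi^2/4}}{1+|\xi|}.$$
This quotient therefore has norm at most $cB$. By iteration, $q/\prod_{z\in Z_1}(x-z)$ has norm at most $l^{O(1)}$ for every nonempty $Z_1\subset Z_0$. Expanding $\prod_{j\ne i}(x-t_j)$ in Newton form at the nodes $Z_0$ proves the claim.

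Both $Z$ and $Y$ arise from $Z\cup Y$ by deleting $4k$ points. Their corresponding ordered elements thus differ by at most $4k$ consecutive gaps of $Z\cup Y$. By Lemma IV.4, the squares of these differences sum to at most $c\omega^2$. Lemma IV.2 gives a unit vector $f=\sum_{t\in Y}\beta_t\phi(t)$ such that
$$e^{-c\omega^2}\le\langle f,g\rangle=\sum_i\beta_{t_i}g(t_i).$$
From $\beta_{t_i}q_i(t_i)=\langle f,q_i\rangle$ we get $|\beta_{t_i}|\le l^{O(1)}$. Hence $|g(t_i)|\ge e^{-c'\omega^2}$ for some $i$. As $|g'|\le\|g\|=1$, the first inequality of (15) follows.

For the second, the reproducing property gives
$$|g(x+\mathrm it)|\le e^{t^2}.\tag{16}$$
Divide $[0,L]$ into intervals of length between $\omega$ and $2\omega$. On each, Cauchy's estimates on a disc of radius $4\omega$ give a polynomial $P$ of degree $D=O(\omega^2)$ with $|g-P|+|g'-P'|\le e^{-2c_4\omega^2}$. The $L^1$ Markov inequality [7] states that $\int_I|P'|\le cD^2|I|^{-1}\int_I|P|$ on any interval $I$. Sum over the intervals, and absorb the approximation errors using the first inequality. ■

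We can now prove the matching upper bound.

**Theorem IV.6** *Under Assumption IV.1, for large $l$, with probability at least $1-2/l$,*
$$c\,\sigma^{-4/3}\le|S|\le|\bar S|\le c'\sigma^{-4/3}.$$

**Proof:** The lower bound is Theorem II.3. For the upper bound, we claim that a subinterval $I$ of a class interval with $|I|\le\omega$ contains at most $a\omega^2$ points of $Z$, where $a$ is a large constant.

Assume the claim is false. Let $Z_0$ consist of $4k$ consecutive points of $Z$ in $I$, and let $I_0$ be their convex hull. The zeros are simple and $4k$ is even, so $\tilde u$ has the same sign immediately before and after $I_0$. Let $\tau$ equal this sign on $I_0$, and equal $\operatorname{sgn}\tilde u$ elsewhere in $[0,L]$. Within the class intervals, $\tau$ changes sign exactly at $Z\setminus Z_0$.

We first show that every $g\in V(Z)$ with $\tau g\ge0$ almost everywhere on $[0,L]$ satisfies
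$$\langle g,\tilde w\rangle\le-\frac\kappa4Cn\int_0^L|g|.\tag{17}$$
We may take $\|g\|=1$. By continuity, $g$ vanishes on $Z\setminus Z_0$, so Lemma IV.5 applies. For $x\in I$, (16) and Jensen's formula on the disc of radius $3\omega$ about $x$ give
$$|g(x)|\le e^{9\omega^2}3^{-(a\omega^2-4k)}\le e^{-2c_4\omega^2},$$
provided $a$ is large.

Set $g_0=0$ on $I_0$ and $g_0=g$ elsewhere. Then $g_0$ satisfies the sign condition of Lemma II.1 in every class interval. Its oscillations over the cells sum to at most $\int_0^L|g'|+2e^{-2c_4\omega^2}$. By (7) and (15),
$$\langle g,\tilde w\rangle=\int g\,d\tilde\mu\le-Cn\Big(\frac\kappa2-ch\omega^3\Big)\int_0^L|g|+l^{O(1)}e^{-2c_4\omega^2}+e^{-l}.$$
Since $h\omega^3$ is small and $\int_0^L|g|\ge e^{-c_4\omega^2}$, this proves (17).

Call a step function $\rho$ *admissible* if it vanishes outside $[0,L]$ and satisfies $-\tau\rho\ge|b|+2$ almost everywhere inside. The vectors $((\gamma*\rho)(z))_{z\in Z}$, for admissible $\rho$, form a convex set. We show that $(\tilde w(z))_{z\in Z}$ lies in its interior.

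Otherwise, a separating hyperplane gives a nonzero $g\in V(Z)$ such that
$$(2\pi)^{-1/2}\int g\rho\le\langle g,\tilde w\rangle\quad\text{for all admissible }\rho.$$
As $|\rho|$ can be arbitrarily large on any subinterval, we must have $\tau g\ge0$ almost everywhere. The choice $\rho=-(|b|+2)\tau$ then contradicts (6) and (17).

Write $Z=\{z_1<\dots<z_N\}$, and recall that $\tilde w(z_i)+b=s(z_i)$. By the interior property, there are an admissible $\rho$ and $\eta'>0$ such that
$$(\gamma*(\rho+b))(z_i)=s(z_i)+(-1)^i\eta',\qquad i=1,\dots,N.$$
At least $N-k$ pairs $(z_i,z_{i+1})$ lie in a common class interval, and each gives a strict crossing of the corresponding level. Apply Lemma IV.3 to $\psi=\rho+b$, with $B$ consisting of $Z\setminus Z_0$ and the $k+1$ endpoints. We obtain
$$N-k\le(N-4k+k+1)+(k-1)=N-2k,$$
a contradiction. This proves the claim, and hence $|Z|\le cL\omega=cL^{4/3}$.

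A margin point outside $Z$ satisfies $F(x_i)=-s(x_i)$. By (13), it lies within $R_0$ of an endpoint of its class interval. Let $s$ be the label of that interval. At the point of the interval at distance $R_0$ from that endpoint, $|F+s|\ge1$. Also, $|F(x+\mathrm it)+s|\le l^{O(1)}e^{t^2/2}$. Jensen's formula bounds the number of these additional margin points by $c(R_0^2+\log l)\le c'\omega^2$. Therefore $|\bar S|\le cL^{4/3}$. ■

## V. Conclusions and Discussions

Our results quantify the support that [12] gives to shrinking and caching. Under the assumptions of Theorem III.1, all but $o(l)$ variables eventually settle when $\sigma=l^{-a}$ with $0\le a<1/(2d)$. On the other hand, for bounded data with a noisy cube, under (4) and with $0<a<1/d$, the final reduced problem is polynomially larger than the numerical rank. At $a=3/(4d)$ it already has at least $cl/\log l$ variables, although the numerical rank is at most $l^{3/4}$ up to logarithms.

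The cause is the flatness in Lemma II.2. The hinge loss drives $F$ to the majority label with an error far below any inverse polynomial in $l$. Eigenvalues of $Q$ below ordinary numerical precision therefore help to determine which variables are free.

This also matters for stopping criteria. The proof of [12, Theorem II.3] identifies a bounded variable by comparing its limiting KKT slack with the vanishing gap. By our Theorem II.3, a constant fraction of all variables have slack at most $e^{-c\omega_*^2}$, so that argument reaches them only at extremely small tolerances. Our theorems concern the exact optimum. A solver stopped at a practical tolerance may return a different free set, and we do not claim a lower bound on its running time.

For $d\ge2$, a gap remains between the exponents $4d/3$ and $2d$. We conjecture that $4d/3$ is correct for uniformly overlapping classes with a smooth, nonempty class boundary. Lemmas IV.2 and IV.3 depend on the ordering of the line, so a proof in higher dimensions would need substitutes for both.
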